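\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\froc}{\texttt{FROC}}
\newcommand{\ROC}{\texttt{ROC}}
\newcommand{\AUC}{\texttt{AUC}}
\newcommand{\Ss}{\mathcal{S}|_s}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Building the Optimal Fair ROC:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to randomize a trained score so that, at every threshold, the error rates of two protected groups are within $\eps$ in the $\mathcal L_1$ norm, while losing as little AUC as possible. The main theorem of Vummintala, Das and Gujar says that their algorithm \froc\ solves this problem under a geometric assumption. That theorem is false as stated, and we give a counterexample with five query points. We then prove a corrected theorem for the same problem, in which one formula replaces \froc: cut both group ROC curves by a common concave cap. The resulting curves take linear time to compute, belong to a single fair score, and lie pointwise above those of every other feasible score. The proof is short and compares no areas. It needs no assumption on the spacing of the query points, and the two curves may intersect.
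\end{abstract}

\section{Introduction}
A trained score is often deployed before anyone has settled on its decision threshold. A fairness guarantee for one threshold is then of limited use. Vummintala, Das and Gujar~\cite{froc} therefore ask for \emph{$\eps_1$-Equalized ROC}: whatever the threshold, the gaps between the two groups' false positive rates and true positive rates should add up to at most $\eps$. Their main result \cite[Theorem~4.2]{froc} asserts that a post-processing algorithm, \froc, meets this constraint with the largest possible area under the ROC curve (AUC).

\medskip\noindent\textbf{Why a Correction Is Needed.}
The argument in \cite{froc} consists of three exchange theorems, based on figures and on areas of quadrilaterals. Each moves one vertex of a ROC curve and keeps its neighbours in their original positions. The algorithm moves the neighbours too, and this can reverse the comparison. Section~\ref{sec:example} shows that the conclusion itself fails. We therefore cannot prove the statement about \froc. We prove its optimality conclusion, under weaker hypotheses, for a different linear-time algorithm.

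\medskip\noindent\textbf{Our Approach:}
We turn the ROC square by $45^\circ$. ROC curves become $1$-Lipschitz graphs, and the $\mathcal L_1$ constraint splits into one constraint for each coordinate. Two inequalities then place every fair curve under an explicit cap. To attain the cap, we pair the points of the two capped curves in order and build a score that visits these pairs.

\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We disprove \cite[Theorem~4.2]{froc}, even against competitors that keep the same lower curve and use only \froc's own moves (Theorem~\ref{thm:false}).
\item We solve its optimization problem in closed form, with a self-contained proof (Theorem~\ref{thm:main}). This includes intersecting curves, which \cite{froc} leaves open.
\item We give a condition under which \froc\ itself is optimal on its grid (Proposition~\ref{prop:grid}).
\end{itemize}

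\subsection{Related Work}
\textbf{Post-processing for Fairness.}
The closest work is \cite{froc}. The problem is theirs, as is the idea of shifting the lower curve left or up by $\eps$. We know of no other proof or correction of their theorem. Provost and Fawcett~\cite{pf} use randomization to reach the convex hull of a ROC curve. Hardt, Price and Srebro~\cite{hps} obtain exact equalized odds from the intersection of the group hulls, whose upper boundary is our solution for $\eps=0$. Cruz and Hardt~\cite{ch} and Jiang and Dobriban~\cite{jd} optimize over these hulls under approximate constraints, for one binary classifier. Fairness at all thresholds is studied by Chen and Wu~\cite{cw} and by Nandy et al.~\cite{nandy}; the latter randomize scores to achieve exact equalized odds.

\medskip\noindent\textbf{Geometry and Randomization.}
Rotating the plane to turn $\mathcal L_1$ into $\mathcal L_\infty$ is a standard device. Lemma~\ref{lem:pair} is an explicit $\mathcal L_1$ relative of the fact that the Hausdorff and Fr\'echet distances agree for closed convex curves; see Alt, Knauer and Wenk~\cite{akw}. Lemma~\ref{lem:rand} is a special case of Blackwell's comparison theorem~\cite{blackwell}, and its proof borrows the successive chords of Chacon and Walsh~\cite{chacon}. Proposition~\ref{prop:vertical} uses the Neyman--Pearson argument. We prove everything that we use from these sources.

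\section{Preliminaries}
Let $Y\in\{0,1\}$ be the label, $A\in\{0,1\}$ the protected attribute and $s$ the trained score. All four values of $(A,Y)$ have positive probability. Fix $\eps\ge0$.

\subsection{ROC Curve and AUC}
The \emph{operating point} of a score $h\in[0,1]$ in group $a$ at threshold $t$ is
\[
p_h^a(t)=(x,y)=\bigl(\mathbb P(h\ge t\mid Y=0,A=a),\ \mathbb P(h\ge t\mid Y=1,A=a)\bigr).
\]
These points, with jumps bridged by segments, form a monotone curve $\ROC_h^a$ from $(0,0)$ to $(1,1)$. The area under it is $\AUC_h^a$. Omitting the condition $A=a$ gives the \emph{pooled} curve and AUC. As in \cite[Theorem~4.2]{froc}, each $\ROC_s^a$ is piecewise linear. Its vertices are the query points $\Q_1^a,\dots,\Q_k^a$, listed by increasing false positive rate (FPR).

We mostly use the coordinates
\[
u=x+y,\qquad v=y-x,\qquad\text{in which}\qquad |\Delta x|+|\Delta y|=\max\{|\Delta u|,|\Delta v|\}.
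\]
Both $x$ and $y$ are nondecreasing along a ROC curve. The curve is therefore the graph of a $1$-Lipschitz function of $u\in[0,2]$ that vanishes at both ends. Let $\phi_a$ be the least concave majorant of this function for $\ROC_s^a$. It is obtained by replacing finitely many arcs by chords, so it is piecewise linear, $1$-Lipschitz, nonnegative and zero at both ends. If $\ROC_s^a$ is concave, it is already the graph of $\phi_a$.

\subsection{Fairness in Classification}
\begin{definition}[$\eps_1$-Equalized ROC \cite{froc}]
A score $h$ is \emph{fair} if
\begin{equation}\label{eq:T}
\|p_h^0(t)-p_h^1(t)\|_1\le\eps\qquad\text{for every threshold }t.
\end{equation}
\end{definition}

\subsection{Problem Formulation}\label{sec:problem}
Post-processing in \cite{froc} mixes threshold rules for $s$ with the two constant rules. In group $a$, such mixtures reach every point with $0\le v\le\phi_a(u)$ and no point above $\phi_a$. Accordingly, let $\Ss$ consist of the randomized functions $h$ of $(s,A)$ for which $\ROC_h^a$ lies on or below $\phi_a$ in both groups. The problem is
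\begin{equation}\label{eq:P}
\text{maximize }\AUC_h^0\text{ and }\AUC_h^1\text{ over the fair }h\in\Ss.
\end{equation}
We will see that one score maximizes both.

This is the problem treated by the algorithm and the analysis in \cite[Sections~3--4, Appendices~B and~D]{froc}. The notation of \cite[Section~2]{froc} also admits another reading. The objective there can be read as the pooled AUC, and the constraint as a comparison at equal FPR:
\begin{equation}\label{eq:V}
|\ROC_h^0(x)-\ROC_h^1(x)|\le\eps\qquad\text{for every }x\in(0,1).
\end{equation}
Our counterexample holds for either objective with either constraint. Section~\ref{sec:variants} discusses the optima of these variants.

\section{Our Approach}
\subsection{Capping the ROCs}
Put $\ell=\min\{\phi_0,\phi_1\}$ and fix a point $m$ where this concave function is largest. For $u\in[0,2]$, let $w(u)$ be the point of $[u-\eps,u+\eps]$ nearest to $m$.

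\begin{definition}[Cap]
The \emph{cap} $c$ and the \emph{capped curves} $\psi_0,\psi_1$ are
\begin{equation}\label{eq:cap}
c(u)=\eps+\max_{z\in[0,2],\ |z-u|\le\eps}\ell(z)=\eps+\ell(w(u)),
\qquad \psi_a=\min\{\phi_a,c\}.
\end{equation}
\end{definition}

The two expressions for $c$ agree because $\ell$ is nondecreasing before $m$ and nondecreasing after it. To draw $c$, split the graph of $\ell$ at $m$, move each half outwards by $\eps$, join the halves by a horizontal segment, and raise the result by $\eps$. Hence $c$ and $\psi_a$ are concave, piecewise linear and $1$-Lipschitz, and
\[
0\le\ell\le\psi_a\le\phi_a .
\]
In the original coordinates, the part of $\ell$ before $m$ moves left by $\eps$ and the part after $m$ moves up by $\eps$.

\begin{algorithm}[h]
\caption{\textsc{Cap}}
\begin{algorithmic}[1]
\Require $\ROC_s^0$, $\ROC_s^1$, $\eps$
\State Compute $\phi_0$, $\phi_1$, their minimum $\ell$, and the cap $c$.
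\State \Return $\min\{\phi_0,c\}$ and $\min\{\phi_1,c\}$.
\end{algorithmic}
\end{algorithm}

Each concave majorant takes one stack scan of the sorted vertices, and each minimum takes one merge of two sorted lists. The running time is $O(k)$.

\section{Theoretical Analysis}
\subsection{AUC Loss Analysis}
In \cite{froc} the groups are named $up$ and $down$ after the positions of their curves. The \emph{norm set} $\mathfrak C_i$ is the $\mathcal L_1$ ball of radius $\eps$ about $\Q_i^{down}$, within the unit square. Its points at distance exactly $\eps$ form the \emph{norm boundary}. Its left and top vertices, in $(x,y)$ coordinates, are $L_i=\Q_i^{down}-(\eps,0)$ and $U_i=\Q_i^{down}+(0,\eps)$. Optimality of \froc\ is claimed under the following hypothesis.

\begin{assumption}[{\cite[Assumption~4.2]{froc}}]\label{ass}
For every $i$, the FPR of $\Q_i^{up}$ lies between those of $\Q_{i-1}^{down}$ and $\Q_{i+1}^{down}$ (inclusive), and the upper curve meets the $i$th norm boundary at most twice.
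\end{assumption}

\begin{theorem}[Counterexample]\label{thm:false}
There is a score with concave, piecewise linear, noncrossing group ROC curves that satisfies Assumption~\ref{ass} and for which the output of \froc\ is not optimal.
\end{theorem}

The proof is in Section~\ref{sec:example}. The corrected theorem does not need Assumption~\ref{ass}.

\begin{theorem}[Optimality]\label{thm:main}
For every score $s$ with piecewise linear group ROC curves and every $\eps\ge0$, there is a fair $h^*\in\Ss$ whose group curves are $\psi_0$ and $\psi_1$. The group curves of every fair $h\in\Ss$ lie on or below these. In particular, $h^*$ solves~\eqref{eq:P}.
\end{theorem}

If $\phi_{down}\le\phi_{up}$, then $\psi_{down}=\phi_{down}$, so the lower group loses nothing.

\subsection{Optimally Fair Curves and the Cap}
Theorem~\ref{thm:main} follows from three lemmas.

\begin{lemma}[Upper Bound]\label{lem:bound}
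If $h\in\Ss$ is fair, then $\ROC_h^a$ lies on or below $\psi_a$.
\end{lemma}

\begin{lemma}[Pairing]\label{lem:pair}
There are continuous nondecreasing maps $u_0,u_1$ of $[0,2]$ onto itself such that, for all $\tau$,
\[
|u_0(\tau)-u_1(\tau)|\le\eps\qquad\text{and}\qquad|\psi_0(u_0(\tau))-\psi_1(u_1(\tau))|\le\eps .
\]
\end{lemma}

A randomized function $r\in[0,2]$ of $s$ \emph{traces} a function $\psi$ in group $a$ if, for every $u\in[0,2]$, the rule ``accept when $r\le u$'' has operating point $(u,\psi(u))$ in that group.

\begin{lemma}[Randomization]\label{lem:rand}
Every concave piecewise linear $\psi$ with $0\le\psi\le\phi_a$ can be traced in group $a$.
\end{lemma}

The lemmas are proved in Appendix~\ref{app:main}. They combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Step 1:} Take $r_a$ tracing $\psi_a$ from Lemma~\ref{lem:rand}, and $u_a$ from Lemma~\ref{lem:pair}. In group $a$, set
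\[
h^*=\max\{t\in[0,1]: r_a\le u_a(2-2t)\}.
\]
\underline{Step 2:} We have $h^*\ge t$ exactly when $r_a\le u_a(\tau)$, where $\tau=2-2t$. The operating point at threshold $t$ is thus $(u_a(\tau),\psi_a(u_a(\tau)))$. So $h^*$ has group curves $\psi_a\le\phi_a$, and it is fair by Lemma~\ref{lem:pair}.

\noindent\underline{Step 3:} By Lemma~\ref{lem:bound}, no fair score in $\Ss$ rises above these curves.
\end{proof}

\subsection{Further Variants}\label{sec:variants}
The two propositions below are not needed for Theorem~\ref{thm:main}, and are proved in Appendix~\ref{app:variants}. The first recovers part of the claim about \froc.

\begin{proposition}[\froc\ on Its Grid]\label{prop:grid}
Suppose the output of \froc\ has end vertices $(0,0)$ and $(1,1)$, and has $i$th vertex $L_i$ or $U_i$ for $1<i<k$. Let $\bar v_i$ be the $v$-coordinate of its $i$th vertex. Suppose $L_i$ is chosen whenever $\bar v_{i-1}<\bar v_{i+1}$, and $U_i$ whenever $\bar v_{i-1}>\bar v_{i+1}$. Then no ROC polygon with interior vertices $P_i\in\mathfrak C_i$, $1<i<k$, has a larger area.
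\end{proposition}

The second solves the problem under constraint \eqref{eq:V}, for both objectives. Write $y=f_a(x)$ for the curve $\phi_a$ in the original coordinates, taking the upper value at $x=0$.

\begin{proposition}[Comparison at Equal FPR]\label{prop:vertical}
Among the scores in $\Ss$ that satisfy \eqref{eq:V}, there is one that maximizes both group AUCs and the pooled AUC. Its group curves are $g_a=\min\{f_a,f_{1-a}+\eps\}$.
\end{proposition}

The remaining combination is the pooled AUC under \eqref{eq:T}, and we do not claim that $h^*$ is optimal for it. If a separate mixture may be used at each threshold, as in \cite{froc}, the viewpoint of \cite{ch} gives the answer. The pairs of points in the two ROC hulls at distance at most $\eps$ form a polytope, and the pooled operating point is a linear function of the pair. The best pooled curve is therefore the upper boundary of the image polygon. We do not determine when a single score attains it.

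\section{Analysis of a Counterexample}\label{sec:example}
This section proves Theorem~\ref{thm:false}. Points are given in $(x,y)$ coordinates, in units of $1/100$.

\subsection{Setup}
Take $k=5$, $\eps=2$ (that is, $0.02$), and the curves in the first two rows of the table.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $i=1$ & $i=2$ & $i=3$ & $i=4$ & $i=5$ & AUC\\
\midrule
$\Q_i^{down}$ & $(0,0)$ & $(10,40)$ & $(60,75)$ & $(90,95)$ & $(100,100)$ & \\
$\Q_i^{up}$ & $(0,0)$ & $(5,40)$ & $(15,80)$ & $(60,98)$ & $(100,100)$ & \\
\midrule
\froc: $L_2,L_3,U_4$ & $(0,0)$ & $(8,40)$ & $(58,75)$ & $(90,97)$ & $(100,100)$ & $0.6772$\\
Competitor: $U_2,U_3,U_4$ & $(0,0)$ & $(10,42)$ & $(60,77)$ & $(90,97)$ & $(100,100)$ & $0.6780$\\
\bottomrule
\end{tabular}
\end{center}
To obtain such a score $s$, give it constant conditional densities between consecutive query thresholds, with masses equal to the coordinate increments. Both curves are concave, and the upper one is strictly higher except at the ends.

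The FPR conditions of Assumption~\ref{ass} read $0\le5\le60$, $10\le15\le90$ and $60\le60\le100$. The three interior norm sets begin at $x=8,58,88$, where the upper curve already has heights $52$, $97.2$, $99.4$. Their top points have heights $42$, $77$, $97$, so the upper curve misses all three. It meets each of the two end norm boundaries once, because $x+y$ increases strictly along it. Thus the assumption holds.

\subsection{Results}
\textbf{The Output of \froc.}
The algorithm \cite[Algorithm~1]{froc} keeps the lower curve and processes $i=2,3,4$. Here the upper curve misses the norm boundary and $\Q_i^{up}$ is above the lower curve. In that case the algorithm moves $\Q_i^{up}$ to $U_i$ if
\[
\operatorname{Area}(\Q_{i+1}^{up}\Q_i^{up}\Q_{i-1}^{up}L_i)-\operatorname{Area}(\Q_{i+1}^{up}\Q_i^{up}\Q_{i-1}^{up}U_i)\ge0,
\]
and to $L_i$ otherwise. For each $i$, the line $\Q_{i-1}^{up}\Q_{i+1}^{up}$ has $\Q_i^{up}$ above it and $L_i,U_i$ below it. Split both quadrilaterals along this line. Since $U_i-L_i=(\eps,\eps)$, the difference is $\frac\eps2(\Delta x-\Delta y)$, where $(\Delta x,\Delta y)=\Q_{i+1}^{up}-\Q_{i-1}^{up}$. These vectors are $(15,80)$, $(55,58)$, $(85,20)$, and the differences are $-65$, $-3$, $65$. So \froc\ returns $L_2,L_3,U_4$.

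\medskip\noindent\textbf{A Better Score.}
Keep the lower curve and use $U_2,U_3,U_4$ instead. This polygon has slopes $\frac{21}5,\frac7{10},\frac23,\frac3{10}$, so it is concave, and it lies below the upper curve. Trace it and the lower curve by Lemma~\ref{lem:rand}, and assign the same four decreasing score values to the four edges in each group. Corresponding vertices have equal FPR and differ in height by at most $\eps$. The resulting score therefore satisfies both \eqref{eq:T} and \eqref{eq:V}. Each $U_i$ even lies in the triangle with vertices $(0,0)$, $(100,100)$, $\Q_i^{up}$, so the three-point mixtures of \cite{froc} reach it.

By the trapezoid rule, the areas for \froc\ and for the competitor are
\[
160+2875+2752+985=6772\quad<\quad 6780=210+2975+2610+985 .
\]
If the four values of $(A,Y)$ are equally likely, the pooled vertices are the midpoints of corresponding group vertices. The pooled areas are then
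\[
180+2875+2650.5+980=6685.5\quad<\quad 6690=205+2925+2580+980 .
\]
This proves Theorem~\ref{thm:false} under every reading in Section~\ref{sec:problem}.\qed

\medskip
Index $3$ shows the gap in the original argument. \froc\ compares the $v$-coordinates $35<38$ of the old neighbours and picks $L_3$. The new neighbours have $32>7$, which calls for $U_3$.

\section{Conclusion}
\froc\ does not always minimize the AUC loss under the assumptions of \cite{froc}. The problem it addresses nevertheless has a simple exact solution: both group curves are cut by the cap \eqref{eq:cap}, and one randomized score attains the two capped curves while remaining fair at every threshold. We have not treated more than two groups, other norms, or the best pooled AUC of a single score under~\eqref{eq:T}.

\appendix
\section*{Appendix}
\section{Theoretical Results}\label{app:main}

\subsection{Upper Bound}
\begin{proof}[Proof of Lemma~\ref{lem:bound}]
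Let $(u,v)$ and $(u',v')$ be the operating points of groups $a$ and $1-a$ at a common threshold. Fairness gives $|u-u'|\le\eps$ and $|v-v'|\le\eps$. Since $\phi_a$ is $1$-Lipschitz,
\[
v\le\phi_a(u)\le\phi_a(u')+\eps\qquad\text{and}\qquad v\le v'+\eps\le\phi_{1-a}(u')+\eps .
\]
Hence $v\le\ell(u')+\eps\le c(u)$, and so $v\le\psi_a(u)$. As $\psi_a$ is continuous and concave, the bound extends to the segments that bridge jumps.
\end{proof}

\subsection{Pairing}
\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $Z=\{m\}\cup\{z:\phi_0(z)=\phi_1(z)\}$, a closed set containing $0$ and $2$, and put
\[
d(\tau)=\min\{\eps/2,\ \operatorname{dist}(\tau,Z)\}.
\]
For $\tau\in Z$, set $u_0(\tau)=u_1(\tau)=\tau$. Each component interval of $[0,2]\setminus Z$ lies on one side of $m$, and one group has the lower $\phi_a$ throughout it. For $\tau$ in such an interval, define $u_a(\tau)$ by moving a distance $d(\tau)$ from $\tau$: \emph{towards $m$ for the lower group, and away from $m$ for the upper group}.

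The function $d$ is $1$-Lipschitz and vanishes on $Z$. So each $u_a(\tau)=\tau\pm d(\tau)$ is continuous, is nondecreasing, and fixes $0$ and $2$. Also $|u_0-u_1|=2d\le\eps$.

It remains to compare heights. For $\tau\in Z\setminus\{m\}$ they are equal. For $\tau=m$ both lie between $\ell(m)$ and $c(m)=\ell(m)+\eps$. For $\tau\notin Z$, let $u$ and $u'$ be the positions of the upper and the lower group. Both lie in the closure of the component containing $\tau$, so the lower group's height is $\ell(u')$.

If $\phi_0=\phi_1$ at $u$ or at $u'$, then $\psi_0=\psi_1$ there too. The two paired points then lie on one $1$-Lipschitz graph, and their heights differ by at most $\eps$.

Otherwise $u'=w(u)$. Indeed, if $d(\tau)=\eps/2$, then $u'$ is reached from $u$ by moving $\eps$ towards $m$ without passing it. If $d(\tau)<\eps/2$, then one of $u,u'$ is in $Z$ and so equals $m$, and this must be $u'$. The upper group's height therefore satisfies
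\[
\ell(u')-\eps\le\ell(u)\le\psi_{up}(u)\le c(u)=\ell(u')+\eps .\qedhere
\]
\end{proof}

\subsection{Randomization}
\begin{proof}[Proof of Lemma~\ref{lem:rand}]
Thresholding $s$ with random tie-breaking traces $\ROC_s^a$. Explicitly, take $r=\mu((s,\infty))+\xi\,\mu(\{s\})$, where $\mu$ is the sum of the two label-conditional laws of $s$ in group $a$, and $\xi$ is independent and uniform on $[0,1]$.

Suppose $r$ traces a curve. Whenever $r$ falls in an interval $(\alpha,\beta]$, redraw it uniformly from that interval. Both conditional distribution functions become affine on $[\alpha,\beta]$ and are unchanged elsewhere. Thus \emph{any arc can be replaced by its chord}. Finitely many such replacements give $\phi_a$.

Now $\psi$ is the minimum of the finitely many affine functions $\lambda$ that extend its pieces, and each $\lambda$ is nonnegative on $[0,2]$. The current concave curve $\phi$ exceeds $\lambda$ on a possibly empty interval, at whose ends $\phi=\lambda$. So one chord turns $\phi$ into $\min\{\phi,\lambda\}$. Doing this for every $\lambda$ gives $\min\{\phi_a,\psi\}=\psi$.
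\end{proof}

\section{Proofs for the Variants}\label{app:variants}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
In rotated coordinates, $\mathfrak C_i$ lies in an axis-parallel square. Its top side has height $\bar v_i$ and runs from $L_i$ on the left to $U_i$ on the right. A ROC polygon with vertices $P_i=(u_i,v_i)$ has nondecreasing $u_i$, so the trapezoid rule gives
\[
4\,\AUC-2=\sum_{i=2}^{k-1}v_i(u_{i+1}-u_{i-1})\le\sum_{i=2}^{k-1}\bar v_i(u_{i+1}-u_{i-1}).
\]
The right side is affine in $u_2,\dots,u_{k-1}$, and the coefficient of $u_i$ is $\bar v_{i-1}-\bar v_{i+1}$. The stated choices of $L_i$ and $U_i$ maximize it and give equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vertical}]
A feasible score has $\ROC_h^a\le f_a$ and $\ROC_h^a\le\ROC_h^{1-a}+\eps\le f_{1-a}+\eps$. Hence $\ROC_h^a\le g_a$. Both $g_a$ lie between $\min\{f_0,f_1\}$ and $\min\{f_0,f_1\}+\eps$, so they satisfy \eqref{eq:V}. They are concave polygons on or above the diagonal, completed by a vertical edge at $x=0$ if necessary. Lemma~\ref{lem:rand} provides $r_a$ tracing them.

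Put $\pi_{aj}=\mathbb P(A=a,Y=j)$. When $r_a$ falls on an edge with increments $(\Delta x,\Delta y)$, output the posterior probability
\[
h=\frac{\pi_{a1}\Delta y}{\pi_{a1}\Delta y+\pi_{a0}\Delta x}.
\]
This increases with the slope, so the group curves of $h$ are $g_0$ and $g_1$, and both group AUCs are maximal.

The rule $h\ge t$ accepts exactly the edges along which $(1-t)\pi_{a1}y-t\pi_{a0}x$ does not decrease. It therefore maximizes this linear function over the region under $g_a$. Summing over $a$, its pooled operating point maximizes $(1-t)\mathbb P(Y=1)\,y-t\,\mathbb P(Y=0)\,x$ among the pooled operating points of all feasible scores. Each edge of the pooled curve of $h$ lies on one of these supporting lines, namely the one for which $t$ is the value of $h$ on that edge. So every feasible pooled curve lies on or below that of $h$.
\end{proof}

\end{document}
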